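# A Short Proof that Greedy Beats ϵ-greedy in the One-Armed Bandit with Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that explores gives up reward now in order to make better decisions later. Sykulski proved that, in a one-armed bandit with a scalar Gaussian covariate, ϵ-greedy exploration never repays this cost: at every time after the initial pull, the greedy strategy has the larger expected reward. We give a short, self-contained proof. Randomly discarding observations turns the information collected by ϵ-greedy into that collected by greedy, and concavity limits what is lost. The argument also gives a stronger conclusion. The expected reward of ϵ-greedy is at most $1-\epsilon^2$ times that of greedy.

## 1 Introduction

Consider an agent that repeatedly chooses between a familiar action and an unfamiliar one, after seeing some side information. Taking the unfamiliar action more often improves the agent's estimates, but it also means ignoring those estimates some of the time. Which effect is larger?

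Theorem 4.1 of [Sykulski, 2009] answers this question for the ϵ-greedy strategy when rewards are linear in a centred Gaussian covariate. Whatever the time and the noise level, the best choice is $\epsilon=0$. Our proof of this theorem compares two factors. Exploration multiplies the chance of acting greedily by $1-\epsilon$. It also multiplies the rate of data collection by $1+\epsilon$, and we show that this improves a greedy decision by a factor of at most $1+\epsilon$. The product of the two factors is less than one.

Section 2 discusses earlier work. Section 3 defines the problem and contains the whole proof, and Section 4 concludes. The Appendix checks that our expression for the reward agrees with Sykulski's.

## 2 Background

### 2.1 Greedy Strategies for Bandits with Covariates

The one-armed bandit with covariates goes back to [Woodroofe, 1979]. That paper and [Sarkar, 1991] establish the asymptotic optimality of myopic play in Bayesian models, while [Goldenshluger and Zeevi, 2009] gives a minimax analysis. For linear rewards, [Bastani et al., 2021] shows that diverse covariates can make greedy play rate optimal, and [Raghavan et al., 2023] compares greedy play with other algorithms by using its data to simulate theirs. These results concern limits, rates and regret bounds, and do not order two strategies exactly at each time.

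The closest work is [Sykulski, 2009], from which we take the model, the observation that greedy play pulls the unknown arm half of the time, and the expression of the reward through the probability of error. The proof there is by contradiction and has four parts:

1. A sequence of Student $t$ tail probabilities is shown to be convex, using the incomplete beta function and four hypergeometric identities.
2. A difference of binomial weights is shown to change sign at most once.
3. The convex sequence is replaced by a suitable chord.
4. The resulting binomial sums are evaluated.

The time $t=1$ is treated separately. This is the only earlier proof known to us, although we have not examined the full texts of the subsequent works [Sykulski et al., 2010; Sykulski, 2011].

### 2.2 Random Thinning

We replace all four parts by one thinning step. The principle behind it is familiar in combinatorial optimisation: under diminishing returns, keeping each item with probability $\theta$ keeps at least a fraction $\theta$ of the value on average. Versions appear in [Feige, 2009] for fractionally subadditive functions and in [Feige et al., 2011] for submodular functions. Our contribution is its application to this bandit problem. The case we need takes one line, which we give in full, so the proof relies on no cited result.

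## 3 One-Armed Bandits with Covariates

### 3.1 The Framework

At each time $t=0,1,2,\ldots$ the agent sees a covariate $x_t$ and pulls one of two arms, with rewards

$$
r_A(t)=\alpha x_t+\eta_t,\qquad r_B(t)=\beta x_t+\omega_t .
$$

The variables $x_t\sim\mathcal N(0,\sigma_x^2)$, $\eta_t\sim\mathcal N(0,\sigma_\eta^2)$ and $\omega_t\sim\mathcal N(0,\sigma_\omega^2)$ are all independent, and $\sigma_x,\sigma_\eta>0$. The agent knows $\beta$ but not $\alpha$.

We assume $\alpha\ne\beta$. This condition is omitted from the statement in [Sykulski, 2009], but a strict inequality requires it, because every strategy has expected reward zero when $\alpha=\beta$.

Let $I_t$ be the indicator that arm A is pulled at time $t$. Play begins with arm A, so $I_0=1$. For $t\ge1$, the information collected and the least squares estimate of $\alpha$ are

$$
S_t=\sum_{j=0}^{t-1}I_jx_j^2,\qquad
\widehat\alpha_t=\frac1{S_t}\sum_{j=0}^{t-1}I_jx_jr_A(j)=\alpha+\frac1{S_t}\sum_{j=0}^{t-1}I_jx_j\eta_j. \tag{3.1}
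$$

Note that $S_t\ge x_0^2>0$ almost surely.

The greedy choice is A when $x_t$ has the same sign as $\widehat\alpha_t-\beta$, and B otherwise. We count $\widehat\alpha_t-\beta=0$ as positive. Such ties have probability zero by (3.3) below, so the convention does not matter. At each $t\ge1$, the **ϵ-greedy strategy** tosses an independent coin, pulling A with probability $\epsilon$ and otherwise making the greedy choice. We write $r_{\epsilon g}(t,\epsilon)$ for its reward, and $\mathrm E_\epsilon$ when an expectation needs to show which strategy is in use.

### 3.2 The Probability of Error

Put $\xi_t=\operatorname{sign}(x_t)\eta_t$. By the symmetry of $x_t$ and $\eta_t$, the variables $\operatorname{sign}(x_t)$, $|x_t|$ and $\xi_t$ are independent, the sign is fair, and $\xi_t\sim\mathcal N(0,\sigma_\eta^2)$.

Condition on everything before time $t\ge1$. Exactly one sign of $x_t$ makes A the greedy choice. So $I_t$ depends only on that sign and the coin, and equals 1 with probability $\epsilon+(1-\epsilon)/2$. The conditional law of $(I_t,|x_t|,\xi_t)$ is therefore a product law that does not depend on the past. Hence

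$$
\text{all the } I_j,\ |x_j|,\ \xi_j \text{ are mutually independent, and }\ \Pr(I_j=1)=\frac{1+\epsilon}{2}\ \text{ for } j\ge1. \tag{3.2}
$$

Since $x_j\eta_j=|x_j|\xi_j$, it follows from (3.1) and (3.2) that, conditionally on $(I_j,|x_j|)_{j<t}$,

$$
\widehat\alpha_t\sim\mathcal N\left(\alpha,\ \sigma_\eta^2/S_t\right). \tag{3.3}
$$

Say that there is an *error* at time $t$ if $\widehat\alpha_t-\beta$ and $\alpha-\beta$ have opposite signs, and let $F_{\epsilon g}(t,\epsilon)$ be the probability of this event. By (3.3), its conditional probability is $\Phi(-c\sqrt{S_t})$, where $c=|\alpha-\beta|/\sigma_\eta$ and $\Phi$ is the standard normal distribution function. Thus

$$
1-2F_{\epsilon g}(t,\epsilon)=\mathrm E_\epsilon\, g(S_t),\qquad\text{where } g(s)=2\Phi(c\sqrt s)-1. \tag{3.4}
$$

We have $g(0)=0$, and $g'(s)=c\,e^{-c^2s/2}/\sqrt{2\pi s}$ is positive and decreasing. So $g$ is increasing and concave, which gives

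$$
g(u)\ \ge\ \frac us\,g(s)\ >\ 0\qquad\text{for } 0<u\le s. \tag{3.5}
$$

### 3.3 The ϵ-greedy Strategy

The covariate is centred, and the noise at time $t$ is centred and independent of $I_t$. The expected reward is therefore the mean of $(\alpha-\beta)I_tx_t$. Write $y=(\alpha-\beta)x_t$. Then $I_ty$ equals $y$ on an exploratory step, $\max(y,0)$ on a greedy step without error, and $\min(y,0)$ on a greedy step with error. These three variables have means $0$, $C$ and $-C$, where $C=|\alpha-\beta|\,\mathrm E|x_t|/2>0$. The coin, the error event and $x_t$ are independent, so for $t\ge1$,

$$
\mathrm E(r_{\epsilon g}(t,\epsilon))=C(1-\epsilon)\bigl(1-2F_{\epsilon g}(t,\epsilon)\bigr)=C(1-\epsilon)\,\mathrm E_\epsilon\, g(S_t). \tag{3.6}
$$

The following result contains Theorem 4.1 of [Sykulski, 2009], which is the comparison between its first and last terms.

**Theorem 3.1** *For all $0<\epsilon\le1$, all integers $t\ge1$, all real $\alpha\ne\beta$ and all $\sigma_x^2,\sigma_\eta^2>0$,*

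$$
\mathrm E(r_{\epsilon g}(t,\epsilon))\ \le\ (1-\epsilon^2)\,\mathrm E(r_{\epsilon g}(t,0))\ <\ \mathrm E(r_{\epsilon g}(t,0)).
$$

**Proof** Run the ϵ-greedy strategy. In the sum $S_t$, keep the term $j=0$, and keep each later term with probability $1/(1+\epsilon)$, using fresh independent coins. Call the resulting sum $S'$.

By (3.2), each $x_j^2$ with $1\le j<t$ appears in $S'$ with probability $\frac{1+\epsilon}{2}\cdot\frac1{1+\epsilon}=\frac12$, and these events are independent of one another and of all the $|x_j|$. By (3.2) with $\epsilon=0$, the sum $S'$ therefore has the law of $S_t$ under the greedy strategy.

By construction, $0<S'\le S_t$ and $\mathrm E_\epsilon(S'\mid S_t)\ge S_t/(1+\epsilon)$. Hence (3.5) gives

$$
\mathrm E_0\,g(S_t)=\mathrm E_\epsilon\, g(S')\ \ge\ \mathrm E_\epsilon\!\left(\frac{S'}{S_t}\,g(S_t)\right)\ \ge\ \frac{\mathrm E_\epsilon\, g(S_t)}{1+\epsilon}.
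$$

Multiplying by $C(1-\epsilon^2)$ and using (3.6) proves the first inequality. The second holds because $\mathrm E(r_{\epsilon g}(t,0))=C\,\mathrm E_0\,g(S_t)>0$. □

The initial pull has expected reward zero. Summing over $t$ therefore gives the same two inequalities for the expected cumulative reward up to any time $T\ge1$.

## 4 Conclusions and Future Work

We have proved Sykulski's theorem directly from the model, with the additional factor $1-\epsilon^2$. The simplification comes from conditioning on the information $S_t$ instead of the number of pulls. Concavity can then be read from a single derivative, and thinning compares the two strategies without evaluating either reward.

The normality of the covariate was never used. Theorem 3.1 holds, with the same proof, for any i.i.d. covariates that are symmetric about zero and satisfy $\Pr(x_t=0)=0$ and $\mathrm E|x_t|<\infty$.

The argument does not cover models with an intercept or with several covariates. In those models the greedy choice depends on more than the sign of a single covariate, and the independence in (3.2) can fail. It would be interesting to know when a similar comparison holds there.

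## Appendix

**Agreement of (3.6) with the original formula.** This check is not needed for the proof. Let $K=\sum_{j<t}I_j$. By (3.2), $K-1$ is binomial with parameters $t-1$ and $(1+\epsilon)/2$, and $S_t/\sigma_x^2\sim\chi_k^2$ given $K=k$. With $Z$ an independent standard normal variable,

$$
\mathrm E\bigl(\Phi(-c\sqrt{S_t})\mid K=k\bigr)=\Pr\left(\frac{Z}{\sqrt{\chi_k^2/k}}<-c\sigma_x\sqrt k\right).
$$

The right-hand side is the Student $t$ probability $F(k)$ in equation (4.6) of [Sykulski, 2009]. Averaging over $K$ gives equation (4.8) of that report. Since $C=|\alpha-\beta|\sqrt{\sigma_x^2/(2\pi)}$, our (3.6) is then exactly its equation (4.12).
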